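# Temporal Partitions for Unconditionally Convergent Two-Level MGRIT with Linear Finite Elements in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear finite elements in time lead to Crank–Nicolson propagators. On uniform temporal partitions, two-level MGRIT with these propagators on both grids has no convergence bound that is uniform in the stiffness and the number of steps. We ask whether the partition alone can remove this defect for space-fractional diffusion equations. With FCF-relaxation it can, and it can exactly when the coarsening factor $m$ is odd. For every odd $m\ge3$ we construct partitions, independent of the spatial operator, on which $l$ iterations multiply the error by at most $500\cdot2^{-l}$ in a modewise maximum norm in time. They have fewer than 85 times the steps of a uniform partition with the same step bound. If $m$ is odd and large compared with $N_c\log N_c$, where $N_c$ is the number of coarse steps, the overhead tends to one and each iteration contracts by $1/3$. Conversely, even $m$ fails on every sequence of partitions with $N_c\to\infty$, and long quasi-uniform stretches fail for odd $m$. For parareal with large $m$, no vanishing step sequence achieves a uniform factor below $(4/\pi^2-o(1))\ln m$, provided each fine step is at most $2/m$ of its coarse step.

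**Key words:** space-fractional diffusion, space-time finite element, multigrid-in-time, Crank–Nicolson, nonuniform partition.

## 1 Introduction

Nonlocal diffusion makes every implicit time step expensive, so it is a natural target for time parallelism. We consider the space-fractional diffusion equations (SFDEs)

$$\frac{\partial u}{\partial t}=K_x\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+K_y\frac{\partial^{2\gamma}u}{\partial|y|^{2\gamma}}+f\quad\text{in }\Omega\times(0,T],\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=\psi_0. \tag{1.1}$$

Here $\Omega$ is a rectangle, the derivatives are of Riesz type, $1/2<\beta,\gamma<1$ and $K_x,K_y>0$. Yue, Shu, Xu, Bu and Pan [1] discretized (1.1) by linear finite elements (FE) in space and time. They solved the resulting system by multigrid-reduction-in-time (MGRIT) [2], a multilevel relative of parareal [3], and they allowed the temporal partition to be nonuniform. Their fine and coarse propagators are both of Crank–Nicolson type.

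For uniform partitions the two-level theory is well developed. Convergence bounds are due to Gander and Vandewalle [4] and Dobrev et al. [5], and Southworth [6] established tight ones. Friedhoff and Southworth [7] used these to show that L-stable schemes behave well at large step sizes, whereas merely A-stable schemes may converge only in a restricted range. For a Crank–Nicolson fine propagator and a backward Euler coarse one, Wu and Zhou [8] require an even coarsening factor above a threshold that depends on the largest spatial eigenvalue. The robust parareal theory of Yang, Yuan and Zhou [9] needs a stability function of modulus less than one at infinity, which excludes Crank–Nicolson. For time-dependent propagators, error formulas are given in [1] and [10]. In these works the partition is part of the data.

This paper treats the partition as the unknown. *Can it be chosen, without knowing the spatial operator and at bounded relative cost, so that the unchanged two-level algorithm of [1] converges at a rate independent of the stiffness and of the number of steps?* We show that it can for every odd coarsening factor, and cannot for any even one. Thus damping at infinity is not needed on either grid once the steps may vary. We know of no earlier result of this kind.

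Several ingredients are classical. Geometric parameters damp a wide spectrum in the ADI method [11]. Exponentially increasing substeps reduce Crank–Nicolson oscillations [12], and occasional small steps stabilize explicit methods [13]. Schedules in which extreme steps are geometrically rare occur in optimization [14]. The difficulty here is that a short coarse step, which damps one mode, creates a coarse-grid defect of order one for stiffer modes. Those modes need still shorter steps, and this regress has to be controlled with a linear number of steps.

Section 2 recalls the scheme and reduces the iteration to scalar recurrences. Section 3 constructs the partitions and proves convergence. Section 4 shows that odd coarsening, strong nonuniformity and, for large coarsening factors, FCF-relaxation cannot be dropped. Section 5 concludes.

## 2 Space-time FE discretization and the two-level error

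Let $0=t_0<\dots<t_N=T$ and $\tau_n=t_n-t_{n-1}$. The scheme of [1] is

$$\Big(\mathcal M_h+\frac{\tau_n}{2}\mathcal A_h\Big)\mathcal U_n=\Big(\mathcal M_h-\frac{\tau_n}{2}\mathcal A_h\Big)\mathcal U_{n-1}+\mathcal F_n. \tag{2.1}$$

Here $\mathcal F_n$ is the load vector integrated over $(t_{n-1},t_n)$, and $\mathcal U_0$ represents an approximation $\psi_0^I$ of $\psi_0$. The mass matrix $\mathcal M_h$ and the stiffness matrix $\mathcal A_h=K_x\mathcal A_x^\beta+K_y\mathcal A_y^\gamma$ are symmetric positive definite; see [1, Lemma 3.2]. Our convergence results use nothing else about them. Let $\mathcal X_\omega$ be $\mathcal M_h$-orthonormal eigenvectors of $\mathcal M_h^{-1}\mathcal A_h$, with eigenvalues $\sigma_\omega>0$.

Let $m\ge2$ and $N=mN_c$. The C-points are the $t_{km}$. The $k$-th coarse interval has length $H_k=t_{km}-t_{(k-1)m}$, and its coarse propagator is that of (2.1) with step $H_k$. Two-level MGRIT performs FCF-relaxation, injects the residual, solves the coarse problem exactly, corrects the C-points and updates the F-points by F-relaxation. Parareal is the same method with F-relaxation in place of FCF-relaxation.

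Fix $\sigma>0$, and put $r(\xi)=(1-\xi)/(1+\xi)$ and $\xi_n=\sigma\tau_n/2$. With $n$ ranging over the $m$ steps of the $k$-th coarse interval, define

$$z_k=\sum_n\xi_n,\qquad w_k=\sum_n\frac1{\xi_n},\qquad S_k=\prod_nr(\xi_n),\qquad \mu_k=r(z_k),\qquad a_k=|\mu_k|,\qquad d_k=S_k-\mu_k .$$

These quantities do not depend on the order of the steps within the interval. The first formula of the next lemma is the modal form of [1, Lemma 3.1].

**Lemma 2.1.** *Let $e=(e_0,\dots,e_{N_c})$ be the C-point error in a mode with eigenvalue $\sigma$. One MGRIT iteration gives $\tilde e=\mathcal J(\sigma)e$, where*

$$\tilde e_0=\tilde e_1=0,\qquad \tilde e_k=\mu_k\tilde e_{k-1}+d_kS_{k-1}e_{k-2}\quad(k\ge2). \tag{2.2}$$

*One parareal iteration gives $\tilde e=\mathcal J_F(\sigma)e$, where $\tilde e_0=0$ and $\tilde e_k=\mu_k\tilde e_{k-1}+d_ke_{k-1}$.*

*Proof.* After relaxation the C-point error is $e'=e$ for parareal, and $e'_0=0$, $e'_k=S_ke_{k-1}$ for MGRIT. The correction satisfies $c_0=e_0'$ and $c_k=\mu_kc_{k-1}+e'_k-S_ke'_{k-1}$. Hence $\tilde e=e'-c$ satisfies $\tilde e_0=0$ and $\tilde e_k=\mu_k\tilde e_{k-1}+d_ke'_{k-1}$. ∎

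For a C-point error $\mathcal E$ with $\mathcal E_{km}=\sum_\omega e_{\omega,k}\mathcal X_\omega$ we use, as in [9], the norm

$$\|\mathcal E\|_*=\Big(\sum_\omega\max_k|e_{\omega,k}|^2\Big)^{1/2}.$$

It dominates the largest $L^2(\Omega)$ norm of the error at a C-point. The operator norm of $l$ MGRIT iterations is $\max_\omega\|\mathcal J(\sigma_\omega)^l\|_\infty$.

**Definition 2.1.** A partition is *$(C,\rho)$-robust* if $\|\mathcal J(\sigma)^l\|_\infty\le C\rho^l$ for all $\sigma>0$ and all $l\ge0$.

Scaling $K_x$ and $K_y$ makes any $\sigma>0$ an eigenvalue. Robustness therefore means exactly that $\|\mathcal E^{(l)}\|_*\le C\rho^l\|\mathcal E^{(0)}\|_*$ for all coefficients, orders and spatial meshes. Since $\mathcal J$ is nilpotent, the issue is whether $C$ and $\rho<1$ can be chosen independently of $N$.

**Lemma 2.2.** *We have $|r(\xi)|\le\exp(-2\min\{\xi,1/\xi\})$ and $0\le d_k\le\min\{2,2z_k\}$. If $m$ is odd, then $-S_k\ge r(w_k)$ and $d_k\le2w_k/(1+w_k)$.*

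*Proof.* The first bound follows from $r(\xi)=e^{-2\operatorname{artanh}\xi}$ on $(0,1)$ and $r(1/\xi)=-r(\xi)$. The function $r$ is decreasing, and $r(\xi)r(\xi')=r\big((\xi+\xi')/(1+\xi\xi')\big)$. By induction, $\prod r(\xi_n)\ge r(\sum\xi_n)$ for any positive numbers $\xi_n$. This gives $d_k\ge0$, and clearly $d_k\le1-\mu_k\le\min\{2,2z_k\}$. For odd $m$ we get $-S_k=\prod r(1/\xi_n)\ge r(w_k)$, so $d_k\le1+S_k\le1-r(w_k)$. ∎

**Lemma 2.3.** *Let $\delta(z)=e^{-2z}-r(z)$ and $\chi(z)=2e^{-z}\delta(z)$ for $z\ge0$.*

1. *$\delta$ increases from $0$ to $1$, and $2\delta(z)\le(1-|r(z)|)/3$ for $z\le1$.*
2. *$\chi$ increases on $[0,1]$, and $\chi(z)\le\min\{0.12,\ (1-|r(z)|)/3\}$ for all $z$.*

*Proof.* We have $\delta'=2(1+z)^{-2}-2e^{-2z}\ge0$ and $\delta''=4e^{-2z}-4(1+z)^{-3}$. The concave function $3\ln(1+z)-2z$ is nonnegative at $0$ and $1$, so $\delta$ is convex on $[0,1]$. On this interval, therefore, $2\delta(z)\le2e^{-2}z\le z/3\le(1-|r(z)|)/3$. Convexity also gives $\delta\le z\delta'\le\delta'$, so $\chi$ increases there up to $\chi(1)=2e^{-3}<0.1$.

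The maximum of $\delta'$ is attained at some $z\ge1$ with $\delta''(z)=0$. At that point $\delta'=2z/(1+z)^3\le1/4$. Thus for $z\ge1$,

$$\chi(z)\le2e^{-z}\Big(e^{-2}+\frac{z-1}4\Big)\le\frac12e^{4e^{-2}-2}<0.12 .$$

Using $\delta(z)\le z/4$, we also get for $z\ge1$

$$\frac{\chi(z)}{1-|r(z)|}\le\frac{z(1+z)e^{-z}}4\le\frac{e^{-1}+4e^{-2}}4<\frac13 .\qquad∎$$

## 3 Robust partitions and their two-level convergence analysis

Throughout this section $m\ge3$ is odd and $L=\log_2m$.

### 3.1 Construction of the partitions

We start from an arbitrary division of $[0,T]$ into consecutive *macro-intervals* $Q_1,\dots,Q_B$, which may be graded in any way. Each is filled with a block of coarse intervals of increasing length. A counter decides how short the first interval of each block is.

**Patterns.** If $m\le15$, put $q=P=0$. If $m\ge17$, put $q=2\lfloor m/4\rfloor$ and $P=\lfloor L\rfloor-1$. In both cases $p=m-q$ is odd, $q$ is even, $p\ge3$ and $p>m/2$.

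For $0\le j\le P$, the pattern of *type $j$* consists of $p$ long steps of length $1$ and $q$ short steps of length $q/(2^jm-p)$. For $j>P$, it is the pattern of type $P$ scaled by $2^{P-j}$. When $m\le15$, every pattern is simply a uniform subdivision.

Let $\ell_j$ be the total length of the pattern of type $j$, and let $\Lambda=\sum_{j\ge0}\ell_j$. Then $\ell_0=m$, and $p\le\ell_j\le m$ for $j\le P$. The reciprocals of the steps of type $j$ add up to $2^jm$.

**Blocks.** A *block of size $n$* on $Q$ consists of the types $n-1,n-2,\dots,0$, in this order, scaled by a common factor so as to fill $Q$. Its first coarse interval has length

$$h_Q(n)=\frac{|Q|\,\ell_{n-1}}{\ell_0+\dots+\ell_{n-1}} .$$

For consecutive intervals of one block, the long steps do not decrease, the short steps at least double, and

$$z_{k-1}\le z_k\le2z_{k-1},\qquad w_{k-1}=2w_k,\qquad z_kw_k\le m^22^P\le m^3/2. \tag{3.1}$$

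The $z_k$ double exactly until type $P$ is reached.

**The counter.** Put $D=(10m)^3$. To each *level* $i\in\mathbb Z$ attach the length $\eta_i=TD^{-i}$. The macro-intervals are processed in chronological order, as follows.

1. The interval $Q$ enters at the least level $i$ with $\eta_i\le g_Q:=|Q|\ell_P/(16\Lambda)$.
2. At each level, visitors number $1,5,9,\dots$ *stop*. All other visitors *pass* to the next level.
3. If $Q$ stops at level $i$, it receives the block of least size $n$ with $h_Q(n)\le\eta_i$.

Every $Q$ stops, because only finitely many levels have been visited before it.

**Lemma 3.1.** *The resulting partition has the following properties.*

1. *$N_c\le(13L+46)B$. Every fine step in $Q$ is at most $2|Q|/(mL)$, and at most $2/m$ times its coarse step.*
2. *If $Q$ stops at level $i$, its first coarse interval has length in $(\eta_i/3,\eta_i]$. If $Q$ visits level $i$, its interval of type $P$ is longer than $16\eta_i$.*
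3. *A run of consecutive macro-intervals, none of which stops at level $i$, contains at most $\frac32(\frac43)^s$ that stop at level $i-s$, for each $s\ge1$.*

*Proof.* Since $h_Q(n)>g_Q$ for $n\le P+5$, every block has size $n\ge P+6$. If $Q$ stops at level $i$, then

$$\frac{h_Q(n-1)}{h_Q(n)}=2\Big(1+\frac{\ell_{n-1}}{\ell_0+\dots+\ell_{n-2}}\Big)\le3\qquad\text{and}\qquad h_Q(n-1)>\eta_i .$$

The interval of type $P$ is longer than $|Q|\ell_P/\Lambda=16g_Q$, and $g_Q\ge\eta_i$ at every visited level. This proves (2).

Suppose $Q$ visits $v$ levels and stops at level $i$. Since $\ell_0+\dots+\ell_{n-2}\ge\Lambda/2$,

$$g_QD^{-v}<\eta_i<h_Q(n-1)\le2^{P+7-n}g_Q .$$

Thus $n<P+7+v\log_2D$. At every level at least a quarter of the visitors stop, so there are at most $4B$ visits in total. Therefore

$$N_c\le B(L+6+4\log_2D)\le(13L+46)B.$$

The largest step in $Q$ is $|Q|/(\ell_0+\dots+\ell_{n-1})$. The denominator is at least $63m/32\ge mL/2$ if $m\le15$. It is at least $m+Pm/2\ge mL/2$ if $m\ge17$. Each step is also at most $1/p$ times its coarse step. This proves (1).

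For (3), let $n_s$ be the number of members of the run that visit level $i-s$. Then $n_0\le3$. At most $(n_s+3)/4$ of the $n_s$ visitors stop, and the others visit level $i-s+1$. Hence $n_s+3\le\frac43(n_{s-1}+3)$, and so $(n_s+3)/4\le\frac32(\frac43)^s$. ∎

### 3.2 Two-level convergence analysis

Fix $\sigma>0$. Put $b_1=0$ and $b_k=2d_k|S_{k-1}|$ for $k\ge2$. Call the $k$-th coarse interval *mild* if $3b_k\le1-a_k$. An interval that is not the first of its block is *regular* if the long steps of its predecessor have $\xi\le1$, and *irregular* otherwise.

**Lemma 3.2.** *Every interval has $d_k\le\delta(z_k)<1$. In each block:*

1. *the first interval has $b_k\le2\delta(z_k)$, and is mild if $z_k\le1$;*
2. *every regular interval has $b_k\le\chi(z_k)$, and is mild;*
3. *the sum of $b_k$ over the irregular intervals is at most $4/3+0.004$.*

*Proof.* If the long steps of interval $k$ have $\xi\le1$, then $0\le S_k\le e^{-2z_k}$. Otherwise $S_k\le0$, because $p$ is odd and $q$ is even. In both cases $d_k\le\delta(z_k)$, and (1) follows from Lemma 2.3. For a regular interval, (3.1) gives $|S_{k-1}|\le e^{-2z_{k-1}}\le e^{-z_k}$, and (2) follows in the same way.

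For (3), suppose first that all steps of interval $k-1$ have $\xi\ge1$. Then $|S_{k-1}|\le e^{-2w_{k-1}}=e^{-4w_k}$. We use the inequality

$$\frac{3w}{1+w}\le e^w-e^{-2w}\qquad(w>0).$$

For $w\le2$ it holds because $\int_{-2w}^we^t\,dt\ge3we^{-w/2}$ and $e^{w/2}\le1+w$. For $w>2$ the right side exceeds $3$. With Lemma 2.2 we obtain

$$b_k\le\frac{4w_ke^{-4w_k}}{1+w_k}\le\frac43\big(e^{-3w_k}-e^{-3w_{k-1}}\big).$$

These terms telescope, so their sum is at most $4/3$.

In the remaining case, interval $k-1$ has short and long steps with $\xi_{\rm s}<1<\xi_{\rm l}$. This requires $m\ge17$. Then $2^P\le q$, which gives $\xi_{\rm l}/\xi_{\rm s}\le m$. Also $pq\ge(m^2-9)/4\ge m(m-1)/4$. Hence

$$|S_{k-1}|\le\exp(-2p/\xi_{\rm l}-2q\xi_{\rm s})\le\exp\big(-4\sqrt{pq/m}\big)\le e^{-2\sqrt{m-1}} .$$

Since $\xi_{\rm s}\in(1/m,1)$ at least doubles from one interval to the next, this case occurs at most $1+L$ times. Its contribution is at most $2(1+L)e^{-2\sqrt{m-1}}$. This quantity decreases for $m\ge17$ and is below $0.004$ at $m=17$. ∎

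The matrix $\mathcal J$ need not be a contraction, so we estimate all its powers at once. Let $|\mathcal J|$ be its entrywise modulus, and put $V=\sum_{l\ge0}2^l|\mathcal J|^l\mathbf 1$. Then

$$\|\mathcal J^l\|_\infty\le2^{-l}\max_kV_k. \tag{3.2}$$

Each nonzero entry of $\mathcal J$ is a single product, $\mathcal J_{k,i}=d_{i+2}S_{i+1}\prod_{j=i+3}^k\mu_j$. The identity $V=\mathbf 1+2|\mathcal J|V$ therefore reads

$$V_{-1}=V_0=1,\qquad V_k=a_kV_{k-1}+1-a_k+b_kV_{k-2}.$$

Put $M_k=\max\{3/2,V_k,V_{k-1}\}$ and $W_k=V_k-3/2$. Since $V_k\ge1$, we always have

$$M_k\le(1+b_k)M_{k-1}. \tag{3.3}$$

On a mild interval we have the stronger bounds

$$W_k\le a_kW_{k-1}+b_kW_{k-2}\qquad\text{and}\qquad M_k\le M_{k-1}. \tag{3.4}$$

**Lemma 3.3.** *Suppose $M\le A$ on entry to a block, where $A\ge9$.*

1. *Throughout the block, $M\le11.43A$.*
2. *If the first interval has $z\le1/8$, then $M\le A$ throughout the block.*
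3. *If in addition the interval of type $P$ has $z>2$, then $M\le\Gamma(A):=9+0.36(A-9)$ at the end of the block.*

*Proof.* By Lemma 3.2, (3.3) and (3.4), the first interval multiplies $M$ by at most $3$. Regular intervals do not increase $M$. The irregular ones together multiply it by at most $e^{4/3+0.004}<3.81$. This proves (1).

Now let the first interval have $z\le1/8$, so that it is mild. If the interval of type $P$ has $z\le2$, then all long steps in the block have $\xi\le2/p<1$. Every interval is then mild, and (2) holds.

Otherwise the block contains six consecutive intervals with $z$-values $z,2z,\dots,32z$, where $1/16<z\le1/8$. These six, and all earlier intervals of the block, are first or regular, and they are mild. Applying (3.4) with Lemmas 2.3 and 3.2 gives the following upper bounds.

| No. | Range of $z_k$ | $a_k$ | $b_k$ | $W_k/(A-3/2)$ |
|---|---|---|---|---|
| 1 | $(1/16,1/8]$ | $15/17$ | $2\delta(1/8)<0.0021$ | $0.885$ |
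| 2 | $(1/8,1/4]$ | $7/9$ | $\chi(1/4)<0.011$ | $0.700$ |
| 3 | $(1/4,1/2]$ | $3/5$ | $\chi(1/2)<0.042$ | $0.460$ |
| 4 | $(1/2,1]$ | $1/3$ | $\chi(1)<0.1$ | $0.224$ |
| 5 | $(1,2]$ | $1/3$ | $0.12$ | $0.093$ |
| 6 | $(2,4]$ | $3/5$ | $0.12$ | $0.083$ |

Only row 5 needs more than direct substitution. Number the six intervals as in the table, and put $t=2z_4+1/z_4\ge2\sqrt2$. Then $a_4a_5=(3-t)/(3+t)<0.03$, and

$$W_5\le a_5a_4W_3+a_5b_4W_2+b_5W_3\le\Big(0.03\cdot0.46+\frac{0.07}3+0.12\cdot0.46\Big)\Big(A-\frac32\Big).$$

The first bracket is less than $0.093$. From the sixth interval to the end of the block, therefore,

$$M\le3.81\Big(\frac32+0.093\Big(A-\frac32\Big)\Big)\le\Gamma(A)\le A .$$

Up to the sixth interval $M$ does not increase. This proves (2) and (3). ∎

**Theorem 3.1.** *Let $m\ge3$ be odd, and let $Q_1,\dots,Q_B$ be any division of $[0,T]$. The partition of Section 3.1 has $N\le m(13L+46)B$ steps, and those in each macro-interval $Q$ are at most $2|Q|/(mL)$. It is $(500,1/2)$-robust: for every spatial mesh and all $\beta,\gamma,K_x,K_y$, two-level MGRIT satisfies*

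$$\|\mathcal E^{(l)}\|_*\le500\cdot2^{-l}\,\|\mathcal E^{(0)}\|_*\qquad(l\ge0).$$

*Proof.* The bounds on the steps are Lemma 3.1(1). Fix $\sigma>0$, and let $i$ be the level with

$$\sigma\eta_{i+1}/2\le1/8<\sigma\eta_i/2 .$$

Call a block *deep*, *critical* or *shallow* according as its stopping level is greater than, equal to or less than $i$.

By Lemma 3.1(2), every deep block satisfies the hypothesis of Lemma 3.3(2). A deep block that passed through level $i$ also satisfies the hypothesis of Lemma 3.3(3). Exactly three such blocks lie between two consecutive critical blocks.

Consider a shallow block with stopping level $i-s$. Its first interval has $z>D^s/24$, and hence $w\le12m^3D^{-s}$ by (3.1). Since $b_k\le4w_k$ and $w_k$ halves at each step, the sum of $b_k$ over this block is at most $96m^3D^{-s}$. By Lemma 3.1(3), the sum of $b_k$ over all shallow blocks in a run of noncritical blocks is at most

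$$144m^3\sum_{s\ge1}\Big(\frac4{3D}\Big)^s=\frac{192m^3}{D-4/3}<0.2 .$$

By (3.3), these blocks together multiply the bound on $M$ by at most $e^{0.2}<5/4$.

We claim that $M\le400$ throughout every critical block. Initially $M\le9$, so $M\le\frac54\cdot9$ up to the first critical block, and Lemma 3.3(1) proves the claim for that block.

Suppose the claim holds for one critical block. Then $M\le\frac54\cdot400=500$ on the following run of noncritical blocks. Suppose another critical block follows this run. The map $\Gamma$ is increasing, and $\Gamma(EA)\le E\,\Gamma(A)$ for $E\ge1$. So the factors from shallow blocks can be moved past the three applications of $\Gamma$. On entry to the next critical block,

$$M\le\frac54\big(9+0.36^3\cdot391\big)<34.1 .$$

Since $11.43\cdot34.1<400$, the claim follows by induction.

Thus $V_k\le500$ for all $k$, and (3.2) completes the proof. ∎

**Remark 3.1.** A uniform subdivision of each $Q$ with the same step bound needs at least $BmL/2$ steps. The overhead is therefore at most $26+92/L<85$, for every odd $m\ge3$. We have not optimized the constants.

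**Corollary 3.1.** *In the setting of Theorem 3.1, start from the zero initial guess. Then the iterates $u^{(l)}_{h\tau}$ and the FE solution $u_{h\tau}$ satisfy, for $l\ge1$,*

$$\max_{0\le n\le N}\|(u_{h\tau}-u_{h\tau}^{(l)})(t_n)\|_{L^2(\Omega)}\le500\cdot2^{-l}\Big(\|\psi_0^I\|_{L^2(\Omega)}+\int_0^T\|f\|_{L^2(\Omega)}\,dt\Big).$$

*Proof.* Let $\phi_\omega$ be the FE function with coefficient vector $\mathcal X_\omega$. By (2.1) and $|r|\le1$, the corresponding coefficient of $\mathcal U_n$ is bounded by $|(\psi^I_0,\phi_\omega)|+\int_0^T|(f,\phi_\omega)|\,dt$. The inequalities of Minkowski and Bessel then bound $\|\mathcal E^{(0)}\|_*$ by the bracket. Theorem 3.1 gives the estimate at the C-points, and F-relaxation carries it to the F-points because $|r|\le1$. ∎

**Remark 3.2.** The partition can contain extremely short steps, because it serves all $\sigma>0$. Suppose only $\sigma\le\sigma_{\max}$ matters. Then one may stop every visitor to a level $j$ with $\sigma_{\max}\eta_j\le1/4$. For such $\sigma$ the critical level lies before all these levels, so the proof is unchanged.

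### 3.3 Large coarsening factors

A two-level iteration has a sequential depth of order $m+N_c$ spatial solves, so the regime in which $m$ and $N_c$ are comparable is of particular interest. Slightly above it, the coarse grid can be uniform and the overhead disappears.

**Theorem 3.2.** *Let $m\ge3$ be odd, $\nu=\lceil\log_3(96N_c)\rceil$ and $n_0=\lceil\log_4m\rceil$. Suppose*

$$\nu(N_c+n_0)\le\varepsilon m\qquad\text{for some }0<\varepsilon\le1/2 .$$

*Then there is a partition with $N=mN_c$ steps, a uniform coarse grid and $\max_n\tau_n\le T/((1-\varepsilon)N)$, on which $\|\mathcal J(\sigma)\|_\infty\le1/3$ for all $\sigma>0$.*

*Proof.* Put $\tau=T/N$ and $n_k=n_0+N_c-k$. In the $k$-th coarse interval, place $\nu$ steps of each length $2\tau4^{-j}$, $1\le j\le n_k$. Fill the remainder with $m-\nu n_k$ equal *bulk* steps. There are at least $(1-\varepsilon)m\ge\nu$ of these, and their length lies in $(\tau,\tau/(1-\varepsilon)]$.

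If $\sigma\tau\le1$, then all $\xi_n\le1$. With $z=z_k$ and $a=a_k$, which do not depend on $k$, Lemma 2.3 gives $d_k|S_{k-1}|\le\delta(z)e^{-2z}\le(1-a)/6$. Summing a geometric series gives $\|\mathcal J\|_\infty\le1/6$.

Now let $\sigma\tau>1$. We bound $\|\mathcal J\|_\infty$ by $\sum_{k\ge2}d_k|S_{k-1}|$. The bulk steps have $\xi>1/2$, and successive step lengths within an interval differ by a factor of at most $4$. So if some step of interval $k-1$ has $\xi\le2$, then at least $\nu$ of its steps have $\xi\in[1/2,2]$, where $|r|\le1/3$. Such indices $k$ contribute at most $2N_c3^{-\nu}\le1/48$ in total.

For all other $k$, Lemma 2.2 gives $d_k|S_{k-1}|\le2w_ke^{-2w_{k-1}}$. The sum of $\tau/\tau_n$ over interval $k$ equals $\frac{2\nu}3(4^{n_k}-1)$ plus a bulk contribution in $[m/4,m]$. Since $4\nu\le m\le4^{n_k}$ and $\nu\ge3$, it follows that

$$\hat w_k\le w_k\le\frac32\hat w_k,\qquad\text{where }\hat w_k=\frac{4\nu\,4^{n_k}}{3\sigma\tau}=\frac{\hat w_{k-1}}4 .$$

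Take $\alpha=16/5$. The inequality $\sinh t\ge t$ gives

$$d_k|S_{k-1}|\le3\hat w_ke^{-8\hat w_k}\le\frac5{16}\big(e^{-\alpha\hat w_k}-e^{-\alpha\hat w_{k-1}}\big).$$

These terms add up to at most $5/16$, and $5/16+1/48=1/3$. ∎

## 4 Obstructions and examples

This section examines the three special features of Theorem 3.1.

### 4.1 The coarsening factor must be odd

**Theorem 4.1.** *If $m$ is even, then on every partition*

$$\lim_{\sigma\to\infty}\|\mathcal J(\sigma)^l\|_\infty=2^l\binom{N_c-l}{l}\qquad(1\le l\le N_c/2).$$

*In particular, $(C,1)$-robustness forces $C\ge2^{\lfloor N_c/2\rfloor}$.*

*Proof.* As $\sigma\to\infty$ we have $S_k\to1$ and $\mu_k\to-1$. By (2.2), $\mathcal J\to2Z^2(I+Z)^{-1}$, where $Z$ is the lower shift matrix. The $l$-th power of this limit has entries of modulus $2^l\binom{l-1+j}{j}$ on the subdiagonal of index $2l+j$. Sum the last row over $0\le j\le N_c-2l$. ∎

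Together with Theorem 3.1, this shows that arbitrarily fine partitions, all $(C,\rho)$-robust with fixed $C$ and $\rho<1$, exist if and only if $m$ is odd.

### 4.2 The partition must be strongly nonuniform

**Theorem 4.2.** *Let $m\ge3$ be odd, and let the partition be $(C,1)$-robust. Take any run of consecutive coarse intervals, and let $\tau_*$ be its smallest fine step. Then*

$$\sum_n\frac{\tau_*}{\tau_n}\le34\,m\ln(3C),$$

*where the sum runs over the fine steps of the run.*

*Proof.* Let the run be $k=i+1,\dots,j$, and take $\sigma=20m/\tau_*$. On the run, $w_k\le0.1$. The Cauchy–Schwarz inequality gives $z_kw_k\ge m^2\ge9$, so

$$\mu_k=-a_k,\qquad a_k\ge1-2w_k/9\ge0.97 .$$

By Lemma 2.2, $S_k<0$ and $0.8\le|S_k|\le e^{-2w_k}\le1-2w_k+2w_k^2$. Hence $\frac32w_k\le d_k\le2w_k$.

Define $g$ by $g_k=0$ for $k<i$, $g_i=1$, and $g_k=\mu_kg_{k-1}$ for $k>i$. The vector $v=(I+\mathcal J/2)^{-1}g$ satisfies $\|v\|_\infty\le2C$, by the Neumann series. Put $\hat v_k=(-1)^{k-i}v_k$. Then (2.2) gives

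$$\hat v_i=1,\qquad \hat v_{i+1}=a_{i+1},\qquad \hat v_k=a_k\hat v_{k-1}+\tfrac12d_k|S_{k-1}|\hat v_{k-2}\quad(i+2\le k\le j).$$

By induction, the ratios $\hat v_k/\hat v_{k-1}$ lie in $[0.97,10/9]$. Consequently, for $i+2\le k\le j$,

$$\frac{\hat v_k}{\hat v_{k-1}}\ge1-\frac29w_k+\frac12\cdot\frac32w_k\cdot0.8\cdot0.9\ge1+0.31w_k\ge e^{0.3w_k}.$$

It follows that $0.3\sum_{k=i+1}^jw_k\le\ln(2C)-\ln0.97+0.03\le\ln(3C)$. Finally, $\sum_kw_k=(10m)^{-1}\sum_n\tau_*/\tau_n$. ∎

**Example 4.1.** Let $m$ be odd. On a uniform partition, Theorem 4.2 gives $C\ge e^{N_c/34}/3$. The piecewise uniform partitions tested in [1] have $N/2$ consecutive equal steps, and so $C\ge e^{(N_c-4)/68}/3$. These bounds concern all $\sigma>0$. They are compatible with fast convergence on a fixed spatial mesh when the time step is small enough.

### 4.3 F-relaxation is not enough

The constants of Theorem 3.1 do not depend on $m$. Parareal has no such bound. Its logarithmic amplification, integrated over all scales of $\sigma$, is unchanged by rescaling a coarse interval. As with Bode's sensitivity integral [15], a change of partition moves amplification between modes but cannot remove it.

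**Theorem 4.3.** *Let $0<c<4/\pi^2$. There is $m_0(c)$ such that, for every $m\ge m_0(c)$ and $C\ge1$, there is $\kappa=\kappa(c,m,C)>0$ with the following property. Suppose every fine step is at most $2/m$ times its coarse step, and*

$$\|\mathcal J_F(\sigma)^l\|_\infty\le C\,(c\ln m)^l\qquad\text{for all }\sigma>0,\ l\ge0 .$$

*Then $\max_kH_k\ge\kappa T$.*

*Proof.* Choose $\theta\in(0,\pi/2)$ and $c'$ with $c<c'<(4/\pi^2)\cos\theta$. Put $R=1/(c'\ln m)$ and $\zeta=-Re^{\mathrm i\theta}$, and take $m$ so large that $R\le1$. By the Neumann series,

$$\|(I-\zeta\mathcal J_F)^{-1}\|_\infty\le C_1:=\frac{C}{1-c/c'} .$$

By Lemma 2.1, this inverse maps the vector with entries $\prod_{j\le k}\mu_j$ to the vector with entries $\prod_{j\le k}(\mu_j+\zeta d_j)$. Also $|\mu_k+\zeta d_k|\le1+2z_k$. Hence

$$\sum_k\ln|\mu_k+\zeta d_k|\le\min\{\ln C_1,\ \sigma T\}. \tag{4.1}$$

We next bound each summand from below. For $z_k<1$ we have $0\le d_k\le\delta(z_k)$, and therefore

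$$|\mu_k+\zeta d_k|\ge a_k\max\{\sin\theta,\ 1-R\,\delta(z_k)/r(z_k)\}.$$

For $z_k>1$, taking real parts gives $|\mu_k+\zeta d_k|\ge a_k(1+Rd_k\cos\theta)$.

At least $m/3$ of the fine steps lie in $[H_k/(2m),2H_k/m]$. By Lemma 2.2, this implies $|S_k|\le\exp(-\frac13\min\{z_k,m^2/z_k\})$. Hence

$$d_k\ge1-\epsilon_m\quad\text{for }\ln m\le z_k\le m^2/\ln m,\qquad\text{where }\epsilon_m=2/\ln m+m^{-1/3}.$$

For large $m$ we conclude that $\ln|\mu_k+\zeta d_k|\ge\varphi(z_k)$, where $\varphi=\ln|r|+\psi$ and

$$\psi(z)=\begin{cases}\ln\max\{\sin\theta,\ 1-R\delta(z)/r(z)\},&0<z<1,\\ \ln\big(1+(1-\epsilon_m)R\cos\theta\big),&\ln m\le z\le m^2/\ln m,\\ 0,&\text{otherwise.}\end{cases}$$

Expanding the logarithm in a power series gives $\int_0^\infty\ln|r(z)|\,dz/z=-\pi^2/2$. As $m\to\infty$, the integral $\int_0^1\psi\,dz/z$ tends to $0$ by dominated convergence, and

$$\int_1^\infty\psi(z)\,\frac{dz}z\to\frac{2\cos\theta}{c'}>\frac{\pi^2}2 .$$

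Thus $\int_0^\infty\varphi\,dz/z>0$ for $m\ge m_0(c)$. For fixed $m$, the function $\varphi$ is $O(z)$ at zero and $O(1/z)$ at infinity. So there is $\epsilon\in(0,1)$, depending only on $c$ and $m$, with

$$\Phi:=\int_0^\infty\varphi(z)z^{-1-\epsilon}\,dz>0 .$$

Put $s=\sigma T/2$, so that $z_k=sH_k/T$. Integrating (4.1) against $s^{-1-\epsilon}ds$ gives

$$\Phi\sum_k(H_k/T)^\epsilon\le C_2:=\int_0^\infty\min\{\ln C_1,2s\}\,s^{-1-\epsilon}\,ds<\infty .$$

Since $\sum_kH_k=T$, the sum on the left is at least $(\max_kH_k/T)^{\epsilon-1}$. The theorem follows with $\kappa=(\Phi/C_2)^{1/(1-\epsilon)}$. ∎

**Remark 4.1.** The step condition ensures that the fine grid really refines the coarse one. It holds for uniform subdivisions and for the partitions of Theorem 3.1. For large odd $m$, those partitions therefore give MGRIT the uniform factor $1/2$, while no arbitrarily fine family satisfying the step condition keeps the parareal iterates uniformly bounded.

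## 5 Conclusion

For linear finite elements in time, the stiff failure of two-level MGRIT can be removed by the partition alone, and this is possible exactly for odd coarsening factors. The cost is a bounded factor in the number of steps, and the factor tends to one when $m$ is large compared with $N_c\log N_c$. The partitions must be strongly nonuniform. For large $m$, parareal cannot be repaired in the same way under the step condition of Theorem 4.3.

The results concern the two-level method with exact spatial solves, in exact arithmetic and in the norm $\|\cdot\|_*$. No numerical experiments are reported. We leave open the best possible factor for FCF-relaxation, and whether one partition can make the full V-cycle robust.
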